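Claude

*Autonomous unpublished manuscript*

УДК 004.85

# A SHORT PROOF THAT BITHRESHOLD SEPARABILITY IS NP-COMPLETE

**АНОТАЦІЯ** *Запропоновано пряме доведення NP-повноти двопорогової відокремлюваності, яке охоплює двозначні входи та ваги ±1. Воно спирається на підсумовування таблиці 3×3 за рядками й за стовпцями.*

**ABSTRACT** *Kotsovsky showed that it is NP-complete to decide whether one bithreshold neuron separates two finite sets, even for inputs in $\{a,b\}^n$ and weights in $\{-1,+1\}$. His argument refers the hardness to a theorem of Blum and Rivest on restricted three-node networks. We give a direct proof of a few lines. It rests on the fact that the rows and the columns of a $3\times3$ table have the same total. One sample serves for both real and restricted weights, and it needs no auxiliary points. Short proofs of the two companion results, on Boolean formulas and on decision lists, are included.*

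**Keywords:** *bithreshold neuron, separability, NP-completeness, set splitting, double counting.*

## Introduction

A threshold neuron can be fitted to a finite sample by linear programming. A second threshold brings in a discrete choice, since a point outside the slab between the two hyperplanes may lie on either side of it. Megiddo [2] proved that separation by two arbitrary hyperplanes is NP-complete. Blum and Rivest [3] proved the same for training a three-node network on Boolean inputs, including networks whose two hidden nodes have tied weights from $\{-1,+1\}$.

Kotsovsky [1] observed that a bithreshold neuron is such a restricted network, and so obtained his main theorem, the NP-completeness of bithreshold separability. All the work in that proof is done in [3]. The reduction in [3] is the simplest earlier proof known to us, and we compare ours with it below.

We take three ideas from Blum and Rivest: starting from Set-Splitting, giving each element several coordinates, and colouring an element by the side on which its point falls. Comparing rows with columns is a classical way to show that a function is not threshold. It is a case of Elgot's summability argument [4], and it appears in the magic-square games of Taylor and Zwicker [5]. Our contribution is a sample for which this comparison alone recovers a splitting from a neuron.

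## Goal

We aim to prove the main theorem of [1] in full without using any hardness result about neural networks. It is Proposition 2 below, as the numbering follows [1]. Its proof is independent of Propositions 1 and 3, which condense known arguments and are included for completeness.

## Basic definitions

A bithreshold neuron has a *structure* $(\mathbf w,t_1,t_2)$, where $\mathbf w\in\mathbb R^n$ and $t_1<t_2$. It *separates* finite sets $A^+,A^-\subset\mathbb R^n$ if

$$t_1<(\mathbf w,\mathbf x)<t_2 \tag{1}$$

holds for every $\mathbf x\in A^-$ and for no $\mathbf x\in A^+$. A Boolean function is *bithreshold* if some neuron satisfies (1) exactly at its zeros.

Input points are given by rational coordinates or, for fixed reals $a\ne b$, as words in the letters $a,b$. The choice of $a$ and $b$ does not matter. Indeed, if $\mathbf x\in\{a,b\}^n$ corresponds to $\mathbf z\in\{0,1\}^n$, then

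$$(\mathbf w,\mathbf x)=a\sum_i w_i+(b-a)(\mathbf w,\mathbf z).$$

An invertible affine map of the line takes open intervals to open intervals, so the same weight vectors separate both versions of a sample. We therefore work in $\{0,1\}^n$ and identify a point with the set of positions of its ones.

We use two standard facts. The first is that linear programs with rational data can be solved in polynomial time [6]. The second is that the following problem is NP-complete ([7]; see also [8, SP4]).

SET-SPLITTING

*Instance:* A finite set $V$ and a family $\mathcal F$ of three-element subsets of $V$.

*Question:* Is there a *splitting*, that is, a map $c:V\to\{-1,+1\}$ which is constant on no member of $\mathcal F$?

## Complexity of learning procedure

We begin with functions given by formulas, where a $2\times2$ table is enough.

**Proposition 1.** *It is coNP-hard to decide whether a formula in disjunctive normal form defines a bithreshold function.*

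**Proof.** Arrange six variables in a $3\times2$ table and let $g=y_{11}y_{12}\vee y_{21}y_{22}\vee y_{31}y_{32}$. Suppose a neuron realizes $g$. Each row is a point where $g=1$, so two of the three rows have weight sums both $\ge t_2$ or both $\le t_1$. The columns of this $2\times2$ subtable are zeros of $g$, so its total lies strictly between $2t_1$ and $2t_2$. This contradiction shows that $g$ is not bithreshold.

Let $\varphi$ be a disjunctive normal form in other variables. If $\varphi$ is a tautology, then $\varphi\vee g$ is realized by $(\mathbf 0,1,2)$. Otherwise, substituting a zero of $\varphi$ turns $\varphi\vee g$ into $g$. Substitution of constants only shifts the thresholds of a neuron, so in this case $\varphi\vee g$ is not bithreshold. This is a reduction from the coNP-complete tautology problem for disjunctive normal forms [8]. ∎

The second paragraph is the general method of Hegedüs and Megiddo [9]. In [1] this problem is called NP-complete, but by Proposition 1 it belongs to NP only if NP = coNP. The conclusion drawn there, that it has no polynomial algorithm unless P = NP, is unaffected.

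We now prove the main theorem.

**Proposition 2.** *It is NP-complete to decide whether a bithreshold neuron separates given finite sets $A^+$ and $A^-$. For any fixed reals $a\neq b$ this remains true when $A^+\cup A^-\subset\{a,b\}^n$. It holds both for real weights and when any or all of the weights must belong to $\{-1,+1\}$.*

**Proof.** Given $(V,\mathcal F)$, take as inputs the cells of the table $V\times\{1,2,3\}$. Put the rows into $A^+$, and put the three columns of each triple into $A^-$:

$$A^+=\bigl\{\{v\}\times\{1,2,3\}: v\in V\bigr\},\qquad A^-=\bigl\{S\times\{j\}: S\in\mathcal F,\ j=1,2,3\bigr\}. \tag{2}$$

*A splitting $c$ gives a separating neuron with weights $\pm1$.* Give every cell of row $v$ the weight $c(v)$, and take the thresholds $-3$ and $3$. Each row has sum $\pm3$. Each column $S\times\{j\}$ contains both signs and so has sum $\pm1$.

*A separating neuron with any real weights gives a splitting.* Colour $v$ with $+1$ if its row sum is $\ge t_2$, and with $-1$ if it is $\le t_1$. For $S\in\mathcal F$, add the weights of the $3\times3$ table $S\times\{1,2,3\}$ by columns. The total lies strictly between $3t_1$ and $3t_2$. Hence its three rows cannot all have the same colour.

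The sample (2) is built in polynomial time, so every version of the problem is NP-hard.

*Membership in NP.* Guess the restricted weights, and guess for each $\mathbf x\in A^+$ whether $(\mathbf w,\mathbf x)\le t_1$ or $(\mathbf w,\mathbf x)\ge t_2$. Together with $t_1<t_2$ and with (1) on $A^-$, this is a system of linear inequalities in the remaining unknowns. Replace each strict inequality $p<q$ by $p+\varepsilon\le q$, and maximize $\varepsilon\le1$ by linear programming. The system is solvable exactly when this program is feasible with a positive optimum. ∎

The same sample also yields the theorem of Blum and Rivest quoted in [1].

**Corollary.** *Training a network of two hidden threshold nodes with an AND output is NP-hard. This remains so if any or all weights of the two nodes must be opposite, and any or all must belong to $\{-1,+1\}$.*

**Proof.** Ask the network to accept $A^-$ and reject $A^+$ from (2). A splitting gives the nodes $(\mathbf w,\mathbf x)<3$ and $(-\mathbf w,\mathbf x)<3$, which meet all the restrictions. Conversely, colour $v$ by a hidden node that rejects its row. A node that accepts the three columns of a $3\times3$ table cannot reject all three rows, so this colouring is a splitting. ∎

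**Remark.** Nothing is hidden in the restriction to triples: the same argument works directly from satisfiability. Given a conjunctive normal form with nonempty clauses, let $V$ consist of all literals and a new symbol $F$. Take the sets $\{x,\bar x\}$ for all variables $x$, and $C\cup\{F\}$ for all clauses $C$. This family has a splitting exactly when the formula is satisfiable, a literal being true when its colour differs from that of $F$.

Let $k$ be the largest size of these sets, and list each set as $(s_1,\dots,s_k)$, repeating elements if necessary. Use the table $V\times\{0,\dots,k-1\}$. Put its rows into $A^+$, and for each list put into $A^-$ the $k$ diagonals

$$\{(s_i,\ (i+j)\bmod k): i=1,\dots,k\},\qquad j=0,\dots,k-1.$$

As vectors, these diagonals have the same sum as the rows $s_1,\dots,s_k$. With the weights given by a splitting, each row has sum $\pm k$, while each diagonal contains both signs. Both directions of the proof therefore hold with $k$ in place of $3$.

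## Representation of bithreshold Boolean functions by decision lists

A decision list $(f_1,1),\dots,(f_r,1)$ computes $f_1\vee\dots\vee f_r$. The result of [1] on such lists thus takes the following form. The proof is the construction from [1] with its cases merged.

**Proposition 3.** *Let each of $f_1,\dots,f_{r-1}$ be a function of two of the variables that equals $1$ on two of their four assignments. If $f_r$ is bithreshold, then so is $f_1\vee\dots\vee f_r$.*

**Proof.** By induction it suffices to treat $r=2$. The function $f_1$ has the same zeros as an integer-valued form $\ell$ of one of the types $x_i$, $1-x_i$, $x_i-x_j$, $x_i+x_j-1$. Let $(\mathbf w,t_1,t_2)$ realize $f_2$, and take $d>\sum_i|w_i|+|t_1|+|t_2|$. The condition

$$t_1<(\mathbf w,\mathbf x)+d\,\ell(\mathbf x)<t_2$$

fails whenever $|\ell(\mathbf x)|\ge1$. It therefore holds exactly when $f_1(\mathbf x)=f_2(\mathbf x)=0$. Moving the constant term into the thresholds gives the required neuron. ∎

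## Results and discussion

The best-known reduction in [3] places the unit vectors in one class, and the origin and the indicator vectors of the sets in the other. It does not prove Proposition 2. With weights $\pm1$, a split triple has the same weighted sum as one of its own unit vectors, so no thresholds can tell them apart.

For restricted weights Blum and Rivest use a second reduction, which doubles every coordinate. Table 1 compares it with ours. We describe it from memory, and we leave out its gadget for output functions other than AND, which Proposition 2 does not need.

Table 1 − The two reductions

| | Blum and Rivest [3] | Sample (2) |
|---|---|---|
| Kinds of points | origin, pairs, transversals of pairs | rows, columns |
| Points per triple | 8 | 3 |
| Ones in a point | 0, 2 or 3 | always 3 |
| Recovering a splitting | fix the signs of the thresholds by the origin, select the heavier coordinate of each pair, estimate the selected transversal | add up one table in two ways |
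| Inputs per element | 2 | 3 |

The earlier proof is not long, but two of its steps disappear here, at the price of one more input per element. Because the table is square, the rows and the columns of a triple have the same centroid. The signs of the thresholds then play no part, so the origin is not needed. Nor does any point have to be selected according to the unknown weights.

## Conclusions

The NP-hardness of learning one bithreshold neuron follows from Set-Splitting by a single double count, and membership in NP follows from linear programming. The argument covers every two-letter input alphabet, with real weights or weights $\pm1$. The network theorem from which the result was first deduced becomes a corollary of the same construction.
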